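# Tight Approximation Bounds for Reconstructing an Epidemic Outbreak with Bounded Transmission Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Surveillance reveals only some of the cases in an outbreak, and the rest have to be inferred from the contact network. Mishra et al. (2023) formulate this as a maximum likelihood problem, CascadeMLE. For the root-independent form of its objective, they obtain a $4\ln k$-approximation, where $k$ is the number of observed infections and every transmission probability is at most $1/2$. We improve the factor to $\ln k+6$, and show that the leading constant is optimal unless P = NP. When the probabilities are at most $p$, for any $p>1/2$, the same algorithm has factor $\frac{\ln(1-p)}{\ln p}(\ln k+6)$. For each fixed rational $p$, this leading constant is also optimal, assuming the Unique Games Conjecture and P ≠ NP. With no bound on the probabilities, we give an $O(\log n\log k)$-approximation on networks with $n$ nodes. In contrast, the root-dependent form of the objective is NP-hard to approximate within $n^{1-\varepsilon}$.

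## Introduction

Many infections in an outbreak are never reported, yet decisions about testing and isolation depend on knowing where they are. One way to find them is to compute the most likely cascade that agrees with the observations. Under the independent cascade (IC) model, such a cascade is a connected subgraph containing the observed cases. Its negative log-likelihood charges both for successful transmissions and for failed ones.

Mishra et al. (2023) named this problem CascadeMLE. They work with an objective, $\mathrm{Cost}$, that does not depend on the source of the outbreak. Their main result (their Theorems 2 and 3) is a $4\ln k$-approximation for $\mathrm{Cost}$, provided that no transmission probability exceeds $1/2$.

Their proof is a reduction to the node-weighted Steiner tree problem. It loses a factor of 2, because an edge between two infected nodes is charged to both endpoints. Substituting the algorithm of Guha and Khuller (1999) for that of Klein and Ravi (1995) brings the guarantee down to about $2.7\ln k$. However, node-weighted Steiner tree contains set cover, so no black-box use of this reduction can certify a leading constant below 2 unless P = NP.

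**Our Contributions.** We determine the best possible leading constant as a function of the largest transmission probability. Define

$$\rho(p)=\max\Big\{1,\ \frac{\ln(1-p)}{\ln p}\Big\},$$

so that $\rho(p)=1$ for $p\le 1/2$.

- We give a deterministic $\rho(p)(\ln k+6)$-approximation for $\mathrm{Cost}$ when all probabilities are at most $p$ (Theorem 3). In the setting of Mishra et al., the factor is $\ln k+6$, which is below $4\ln k$ for all $k\ge 8$. The key step (Lemma 4) shows that the two endpoints of an edge together pay only one factor of $\ln k$, in an amortized sense.
- For every fixed rational $p$, we show that a factor of $(1-\varepsilon)\rho(p)\ln k$ is NP-hard to achieve, even if all edges have probability $p$ (Theorem 1). For $p>1/2$, this assumes the Unique Games Conjecture.
- For arbitrary probabilities, we give an $O(\log n\log k)$-approximation for $\mathrm{Cost}$ (Theorem 4). Since $\rho$ is unbounded, Theorem 1 shows that $O(\log k)$ is NP-hard in this generality, under the same conjecture.
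- We show that the passage to $\mathrm{Cost}$ is essential for any such guarantee: the root-dependent objective is NP-hard to approximate within $n^{1-\varepsilon}$ (Theorem 2).

## Related Work

Rozenshtein et al. (2016) and Jang et al. (2021) reconstruct cascades using Steiner tree objectives that do not charge for failed transmissions. Mishra et al. (2023) include these charges, and we adopt their formulation and their node weights. Mishra, Adiga, and Vullikanti (2026) extend the formulation to pooled tests. They retain both the bound of $1/2$ on the probabilities and the factor-2 reduction.

Our algorithm draws on several ideas from network design. Klein and Ravi (1995) and Guha and Khuller (1999) repeatedly merge terminals through a cheap central node. Naor, Panigrahi, and Singh (2011) connect pairs of terminals by paths on which one node is paid for separately; our *links* are of this form. We buy nodes by the relative greedy rule of Zelikovsky (1996), and analyze it in the manner of Wolsey (1982). Charging to disjoint node-to-leaf paths is familiar from Borchers and Du (1997).

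For probabilities close to 1, we use the decomposition trees of Räcke (2008), together with Duan's (2026) idea of splitting their clusters into connected pieces. Duan treats a cut problem in which two terminals must stay connected, and suggests that the method should extend to more terminals. Theorem 4 carries out such an extension for $\mathrm{Cost}$.

Our logarithmic lower bounds build on the hardness of set cover (Feige 1998; Moshkovitz 2015; Dinur and Steurer 2014). For $p>1/2$, we combine it with Unique Games (Khot 2002), and decode by correlated sampling as in Kleinberg and Tardos (2002). A recent preprint (OpenAI 2026) gives a proof of the Unique Games Conjecture. We keep the conjecture as an explicit hypothesis, which that result removes.

## Preliminaries

**Spread model.** The contact network is a simple undirected graph $G=(V,E)$ with $n$ nodes. An outbreak begins at one node. A newly infected node makes one attempt to infect each susceptible neighbor, and the attempt along edge $e$ succeeds independently with a rational probability $p_e\in(0,1)$. We write $c_e=-\ln p_e$ and $d_e=-\ln(1-p_e)$. A weight function applied to a set denotes the sum over that set.

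**Cost of a cascade.** We are given a set $S$ of $k\ge2$ nodes observed to be infected, called *terminals*, and a possibly empty set $S_0$ of nodes observed to be uninfected. A subgraph $T$ is *consistent* if it is connected, contains $S$, and avoids $S_0$. We assume that such a subgraph exists.

For $U\subseteq V$, let $E_U$ be the set of edges of $G$ with at least one endpoint in $U$. The objective in Equations (4) and (11) of Mishra et al. (2023) is

$$\mathrm{Cost}(T)=c(E(T))+d\big(E_{V(T)}\setminus E(T)\big).\tag{1}$$

They also define a root-dependent objective $\overline{\mathrm{Cost}}(T_r)$, for a subgraph $T$ with root $r$. It omits from (1) the edges outside $E(T)$ whose endpoints both lie in $T$ at the same depth. Here depth is the distance from $r$ within $T$.

**The CascadeMLE problem.** Unless stated otherwise, CascadeMLE means finding a consistent subgraph that minimizes (1). When some $p_e>1/2$, an optimal subgraph may contain cycles.

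### Hardness of Approximation

**Theorem 1.** *Fix a rational $p\in(0,1)$ and $\varepsilon>0$, and consider instances with $S_0=\emptyset$ and $p_e=p$ for all $e$.*

*(a) If $p\le1/2$, it is NP-hard to approximate CascadeMLE within $(1-\varepsilon)\ln k$.*

*(b) If $p>1/2$ and the Unique Games Conjecture holds, it is NP-hard to approximate CascadeMLE within $(1-\varepsilon)\rho(p)\ln k$.*

We need hard set cover instances that have few sets. The reduction of Feige (1998) and Moshkovitz (2015) provides them, and we reproduce it to make the parameters explicit.

**Lemma 1.** *For all $\gamma\in(0,1/2)$ and $C\ge1$, a polynomial-time algorithm maps every 3-CNF formula of sufficiently large length $\nu$ to sets $A_1,\dots,A_M\subseteq[N]$ and an integer $\tau\ge 1$, with $N\ge\nu^C$ and $M\le N^\gamma$. If the formula is satisfiable, then $\tau$ of the sets cover $[N]$. Otherwise, every cover uses at least $\Gamma=(1-\gamma)\tau\ln N$ sets.*

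*Proof.* A projection game is a bipartite graph with a map $\pi_e:\Sigma\to\Sigma$ on each edge. A labeling $\sigma$ satisfies the edge $e=yy'$, with $y$ on the left, if $\pi_e(\sigma(y))=\sigma(y')$. The value of the game is the largest fraction of edges satisfied by a labeling. We use two known results.

1. The formula can be mapped in polynomial time to a biregular projection game whose value is 1 if the formula is satisfiable, and at most $(\ln\nu)^{-3}$ otherwise (Moshkovitz and Raz 2010; Dinur and Steurer 2014, Corollary 1.4).
2. For fixed $D\ge 2$ and any $h\le|\Sigma|$, there is a family $\Omega$ of at most $(\frac D{D-1})^h h^{O(\log h)}\log|\Sigma|$ maps $\Sigma\to[D]$ with the following property: if one value is forbidden at each of at most $h$ points, some map in $\Omega$ avoids all the forbidden values. It can be constructed in time polynomial in this bound and $|\Sigma|$ (the anti-universal sets of Naor, Schulman, and Srinivasan 1995).

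Let $D=\lceil4/\gamma\rceil$ and $h=\lceil C'\ln\nu\rceil$, for a large constant $C'$. Pad the domain of $\Omega$ if it has fewer than $h$ points, and repeat maps if necessary so that $|\Omega|\ge e^{h/D}$.

A *test* is a right vertex together with a $D$-tuple $(e_1,\dots,e_D)$ of edges at that vertex. Let $y_i$ denote the left endpoint of $e_i$. The elements are the pairs consisting of a test and some $\omega\in\Omega$. There is one set for each left vertex $y$ and label $a$. It contains an element if $y_i=y$ and $\omega(\pi_{e_i}(a))=i$ for some $i$. Let $\tau$ be the number of left vertices.

For large $\nu$, we have $h/D\le\ln N\le h/(D-1)+O(\ln\nu)$, where the hidden constant does not depend on $C'$. A large $C'$ therefore ensures that $N\ge\nu^C$, $M\le N^\gamma$, and $\ln N\le h/(D-2)$. If $\sigma$ satisfies every edge, the $\tau$ sets $(y,\sigma(y))$ form a cover.

Conversely, suppose that a cover has at most $(1-\gamma/2)\tau h/D$ sets, and let $L(y)$ be the list of labels it uses at $y$. By biregularity and Markov's inequality, at least a $\gamma/2$ fraction of the tests have $\sum_i|L(y_i)|\le h$. In each such test, two of the sets $\pi_{e_i}(L(y_i))$ intersect. Otherwise, forbidding the value $i$ on the $i$th set would produce an uncovered element.

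Hence, with probability at least $\gamma/(2D^2)$, two independent random edges at a random right vertex lead to lists of size at most $h$ whose projections intersect. Give each left vertex a random label from its list. Label each right vertex by choosing a random incident edge and projecting a fresh random member of the list at its other end. (Use any label when a list is empty.) The expected fraction of satisfied edges is at least $\gamma/(2D^2h^2)>(\ln\nu)^{-3}$, so the formula is satisfiable. The lemma follows because $(1-\gamma/2)h/D\ge(1-\gamma)\ln N$. □

*Proof of Theorem 1.* Write $c=-\ln p$, $d=-\ln(1-p)$ and $\rho=\rho(p)$. We may assume that the sets from Lemma 1 cover $[N]$, since otherwise the formula is known to be unsatisfiable.

**(a)** Take the incidence graph of the sets and elements. Add a node $o$ adjacent to all set nodes, and attach $MN^2$ leaves to each set node. The terminals are $o$ and the elements, so $k=N+1$.

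A cover of size $\tau$ gives a tree of cost at most $\tau MN^2d+M(N+1)c$. On the other hand, the set nodes of any consistent subgraph form a cover, and the leaf edges at each of them cost at least $MN^2d$. The gap is $(1-\gamma-o(1))\ln k$, and we take $\gamma<\varepsilon$.

**(b)** Here $d=\rho c>c$. A unique game is a projection game in which every $\pi_e$ is a permutation. The conjecture asserts that, for every $\eta>0$, 3SAT reduces to distinguishing unique games of value at least $1-\eta$ from those of value at most $\eta$, over a constant-size alphabet $[q]$. The game may be taken to be an unweighted multigraph that is regular on one side, say the right (Khot and Regev 2008).

We first remove parallel edges. Make $t=\lceil1/\eta\rceil$ copies of each left vertex. Replace each right vertex by all $t$-tuples $(e_1,\dots,e_t)$ of its edges, and join each tuple to the $j$th copy of the left endpoint of $e_j$, with constraint $\pi_{e_j}$. The value does not decrease. If it was at most $\eta$, then under any labeling, two distinct positions of a random tuple project to the same label with probability at most $\eta$. By Cauchy–Schwarz, the new value is then at most $\sqrt{1/t+\eta}\le\sqrt{2\eta}$. After renaming $\eta$, we may thus assume that the game graph $(Y,F)$ is simple and has no isolated vertices.

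*Construction.* Apply this reduction and Lemma 1 to the same formula, with $C$ large enough that $|Y|\le N^\gamma$. Let $B=\lceil4MqN/\eta\rceil$. The terminals are a node $o$ and nodes $s(y,b,j)$, for $y\in Y$, $b\in[B]$ and $j\in[N]$. The other nodes are $x(y,b,i,a)$, for $y\in Y$, $b\in[B]$, $i\in[M]$ and $a\in[q]$. There are two kinds of edges.

- *Access edges* join $x(y,b,i,a)$ to $o$, and to $s(y,b,j)$ for each $j\in A_i$. There are at most $|Y|BMq(N+1)\le\eta|F|B^2$ of them.
- For each $e=yy'\in F$, each $b,b'\in[B]$ and each $i\in[M]$, a *matching* joins $x(y,b,i,a)$ to $x(y',b',i,\pi_e(a))$ for all $a\in[q]$.

The network is simple, and $k=|Y|BN+1\le N^{2+3\gamma}$ for large $\nu$.

*Satisfiable formulas.* Take a cover of size $\tau$ and a labeling $\sigma$ of value at least $1-\eta$. Let $T$ be the subgraph induced by the terminals and all nodes $x(y,b,i,\sigma(y))$ with $i$ in the cover. It is consistent. A matching with $i$ in the cover costs $c$ if its game edge is satisfied, and $2d$ otherwise. The other matchings cost nothing, and each access edge costs at most $d$. Therefore

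$$\mathrm{Cost}(T)\le c\,\tau(1+3\rho\eta)|F|B^2.\tag{2}$$

*Unsatisfiable formulas.* Let $T$ be any consistent subgraph, and fix $b,b'$. For a left vertex $y$, let $L_i(y)=\{a:x(y,b,i,a)\in V(T)\}$. For a right vertex, use $b'$ in place of $b$. Let $I(y)=\{i:L_i(y)\neq\emptyset\}$. Every terminal has a neighbor in $T$, so $I(y)$ is a cover and $|I(y)|\ge\Gamma$.

Call $i$ *shared* on $e=yy'$ if $|L_i(y)|,|L_i(y')|\le2\rho$ and $\pi_e(L_i(y))$ meets $L_i(y')$. Let $\beta_e\le1/2$ be the number of shared indices divided by $|I(y)|+|I(y')|$.

If $i$ is not shared, its matching costs at least $d$ for each of $I(y)$ and $I(y')$ that contains $i$. Indeed, if one list has more than $2\rho$ labels, the matching costs at least $2\rho c=2d$. Otherwise, no edge of the matching has both endpoints in $T$. So the $M$ matchings for $(e,b,b')$ cost at least

$$d\big(|I(y)|+|I(y')|\big)(1-2\beta_e)\ \ge\ 2d\,\Gamma(1-2\beta_e).$$

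Now order $[M]$ uniformly at random. Let each $y$ select the first index $i\in I(y)$, and then an independent random label in $L_i(y)$. With probability at least $\beta_e$, the first index of $I(y)\cup I(y')$ is shared. In that case both endpoints select it, and $e$ is satisfied with probability at least $1/(4\rho^2)$. Hence $\sum_e\beta_e\le4\rho^2\eta|F|$. Summing over $e$, $b$ and $b'$,

$$\mathrm{Cost}(T)\ge2d\,\Gamma(1-8\rho^2\eta)|F|B^2.\tag{3}$$

The ratio of (3) to (2) is at least

$$\frac{2(1-\gamma)}{2+3\gamma}\cdot\frac{1-8\rho^2\eta}{1+3\rho\eta}\cdot\rho\ln k,$$

which exceeds $(1-\varepsilon)\rho\ln k$ when $\gamma$ and $\eta$ are small. □

## Difference between the Two Objectives

Mishra et al. (2023) replace $\overline{\mathrm{Cost}}$ by $\mathrm{Cost}$ because the two are close on tree-like networks. In the worst case, they behave very differently.

**Theorem 2.** *For every fixed rational $p\in(0,1)$ and $\varepsilon>0$, it is NP-hard to approximate the minimum of $\overline{\mathrm{Cost}}$ over rooted consistent subgraphs within $n^{1-\varepsilon}$, even if $p_e=p$ for all $e$ and $S=V$.*

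*Proof.* Take a 3-CNF formula with $\nu$ variables and clauses in total, and let $B=\nu^{\lceil3/\varepsilon\rceil}$. Create a node $o$, and a triangle $o,x_i,x_i'$ for each variable. For clause $j$, create a complete bipartite graph with sides $P_j,Q_j$ of size $B$. Join all of $P_j$ to $o$ and to the variables $x_i$ that occur positively in the clause. Join all of $Q_j$ to the variables that occur negatively. Then $n=O(\nu B)$.

Suppose the formula is satisfiable. We build a spanning tree rooted at $o$. Each $x_i'$ is a child of $o$. Each $x_i$ is a child of $o$ if it is true, and of $x_i'$ if it is false. For clause $j$, make one node $u\in P_j$ a child of $o$, and choose a true literal.

- If the literal is $x_i$, attach $Q_j$ to $u$, and $P_j\setminus\{u\}$ to $x_i$.
- If the literal is $\neg x_i$, attach one node $v\in Q_j$ to $u$. Then attach $P_j\setminus\{u\}$ to $v$, and $Q_j\setminus\{v\}$ to $x_i$.

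In both cases, all but at most two nodes of $P_j\cup Q_j$ have the same depth. Thus $\overline{\mathrm{Cost}}=O(\nu B)$.

Suppose the formula is unsatisfiable, and take any connected spanning subgraph with any root. Color the nodes by the parity of their depth, and declare $x_i$ true if its color differs from that of $o$. Some clause $j$ is false. Define a second coloring that gives $Q_j$ the color of $o$, gives $P_j$ the other color, and agrees with the first coloring elsewhere.

Since clause $j$ is false, the second coloring changes across every edge of $G$ incident to $P_j\cup Q_j$. The first coloring changes across every edge of a breadth-first tree of the subgraph. By following this tree from a node of $P_j\cup Q_j$ towards $o$ until it first leaves that set, we see that the two colorings agree. So all $B^2$ edges between $P_j$ and $Q_j$ join nodes of different depths, and each costs at least $\min(c_e,d_e)$. The gap is $\Omega(B/\nu)$, which exceeds $n^{1-\varepsilon}$ for large $\nu$. □

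## Our Approach

Let $G'$ be the component of $G-S_0$ that contains $S$. Give its nodes and edges the weights

$$w(v)=\sum_{e\in E:\,v\in e}d_e,\qquad \ell_e=\max\{c_e-d_e,\,0\}.$$

The sum defining $w(v)$ includes the edges to $S_0$, so observed uninfected nodes need no further treatment. For a subgraph $T$ of $G'$, let $W(T)=w(V(T))+\ell(E(T))$. Then

$$\mathrm{Cost}(T)=\sum_{e\in E(T)}(c_e-d_e)+d(E_{V(T)})\le W(T).\tag{4}$$

Let $\mathrm{dist}(s,v)$ be the least total weight of the edges and interior nodes of an $s$–$v$ path in $G'$, with $\mathrm{dist}(s,s)=0$. A *link* $(s,t,v)$ joins two distinct terminals $s,t$ through a node $v$, called its *hub*. Its *length* is $\mathrm{dist}(s,v)+\mathrm{dist}(t,v)$.

The algorithm maintains a set $X\supseteq S$ of nodes that have been paid for. The *$X$-price* of a link is its length, plus $w(v)$ if its hub $v$ is not in $X$. Let $f(X)$ be the least total $X$-price of a set of links that forms a spanning tree on $S$. Let $\Delta(v\mid X)=f(X)-f(X\cup\{v\})$.

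> **Algorithm 1: GreedyHubs**
>
> **Input:** A contact network $G$, probabilities $p_e$, and observations $S,S_0$
>
> **Output:** A consistent tree $\hat T$
>
> 1. Compute $G'$, $w$, $\ell$ and $\mathrm{dist}$. Set $X\leftarrow S$.
> 2. While some node $v$ has $\Delta(v\mid X)>w(v)$, add to $X$ a node that maximizes $\Delta(v\mid X)/w(v)$.
> 3. Find a spanning tree of links with total $X$-price $f(X)$. Replace each link by its two shortest paths.
> 4. Return a spanning tree $\hat T$ of the union of these paths.

The algorithm runs in polynomial time, since it computes shortest paths from $k$ terminals and $O(n^2)$ minimum spanning trees.

**Theorem 3.** *Suppose that $p_e\le p<1$ for all $e$. Then the tree $\hat T$ returned by Algorithm 1 is consistent, and for every consistent subgraph $T^*$,*

$$\mathrm{Cost}(\hat T)\le\rho(p)\,(\ln k+6)\,\mathrm{Cost}(T^*).$$

*In particular, the factor is $\ln k+6$ when all $p_e\le1/2$.*

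The proof has three steps. We first turn $T^*$ into a spanning tree of short links. We then show that the algorithm pays for each hub of that tree in proportion to the logarithm of the number of links using it. Finally, we add up these payments edge by edge.

**Lemma 2.** *Let $R$ be a tree in $G'$ that contains $S$ and whose leaves are terminals. There is a spanning tree of links with hubs in $V(R)$ and total length at most $2(W(R)-w(S))$.*

*Proof.* Root $R$ at a terminal. Working upwards, we give each node $v$ a downward path $P_v$ ending at a terminal $a(v)$. For a child $u$ of $v$, write

$$g(u)=\ell_{uv}+W(P_u)-w(a(u)).$$

If $v$ is a terminal, $P_v$ consists of $v$ alone. Otherwise, we call one child $u$ that minimizes $g(u)$ *preferred*, and let $P_v$ be $v$ followed by $P_u$. No child of a terminal is preferred.

For each node $v$ and each non-preferred child $u$ of $v$, take the link $(a(v),a(u),v)$. By induction, the links taken within any rooted subtree form a spanning tree on its terminals.

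We have $\mathrm{dist}(a(u),v)\le g(u)$. We also have $\mathrm{dist}(a(v),v)\le g(u)$, either because $a(v)=v$ or by the choice of the preferred child. So the link has length at most $2g(u)$.

The paths $P_u$ of the non-preferred children are node-disjoint, and the only terminal on $P_u$ is $a(u)$. The edges from these children to their parents are distinct and lie on none of the paths. Hence the values $g(u)$ of these children sum to at most $W(R)-w(S)$. □

Fix any spanning tree of links, and let $L$ be its total length. Let $m_v$ be the number of its links with hub $v$, and let $Z=\{v\notin S:m_v\ge1\}$. Note that $\sum_{v\in Z}m_v\le k-1$.

**Lemma 3.** $\displaystyle W(\hat T)\le w(S)+L+\sum_{v\in Z}w(v)(1+\ln m_v).$

*Proof.* For $y\ge0$, let $H_X(y)$ be the graph on $S$ formed by the links of $X$-price at most $y$. By Kruskal's algorithm,

$$f(X)=\int_0^\infty\big(\text{number of components of }H_X(y)-1\big)\,dy.$$

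Adding $v$ to $X$ adds to $H_X(y)$ all links with hub $v$ and length at most $y$. This set of links does not depend on $X$, and a fixed set of edges merges no more components in a larger graph than in a smaller one. Therefore $\Delta(v\mid X)$ is nonnegative, and does not increase as $X$ grows.

Suppose the algorithm adds $v_1,\dots,v_J$. Let $X_i=S\cup\{v_1,\dots,v_i\}$, $f_i=f(X_i)$, and $\theta_i=w(v_i)/(f_{i-1}-f_i)$. Put $\theta_0=0$ and $\theta_{J+1}=1$. The greedy rule, the stopping rule and the monotonicity of $\Delta$ give $\theta_0\le\theta_1\le\dots\le\theta_{J+1}$, and

$$\Delta(v\mid X_i)\le w(v)/\theta_{i+1}\qquad\text{for all }v\text{ and all }0\le i\le J.$$

Fix $\theta\in(\theta_i,\theta_{i+1}]$, and let $Z_\theta=\{v\in Z:m_v>1/\theta\}$. Pricing the fixed tree of links gives

$$f(X_i\cup Z_\theta)\le L+\sum_{v\in Z\setminus Z_\theta}m_vw(v).$$

Moreover, $f_i-f(X_i\cup Z_\theta)\le\sum_{v\in Z_\theta}\Delta(v\mid X_i)\le w(Z_\theta)/\theta$. Adding the two bounds,

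$$f_i\le L+\sum_{v\in Z}w(v)\min\{m_v,1/\theta\}.\tag{5}$$

Every node and edge of $\hat T$ is counted in $w(X_J)$ or in the price of a selected link. Summation by parts and (5) now yield

$$\begin{aligned}
W(\hat T)-w(S)&\le\sum_{i=1}^J\theta_i(f_{i-1}-f_i)+f_J=\sum_{i=0}^J(\theta_{i+1}-\theta_i)f_i\\
&\le L+\sum_{v\in Z}w(v)\int_0^1\min\{m_v,1/\theta\}\,d\theta.
\end{aligned}$$

The integral equals $1+\ln m_v$. □

An edge $uv$ inside $Z$ contributes to both $w(u)$ and $w(v)$. Bounding each $m_v$ by $k$ would therefore charge it $2\ln k$ times. However, the loads $m_v$ sum to less than $k$, so a simple graph has few edges on which $m_um_v$ is much larger than $k$.

**Lemma 4.** *If $d_e\le\bar d$ for all $e$, then*

$$\sum_{v\in Z}w(v)(1+\ln m_v)\le(1+\ln k)\,d(E_Z)+\frac{\bar d\,(k-1)}2.$$

*Proof.* Expand each $w(v)$ as a sum over edges. If $e$ has exactly one endpoint $v$ in $Z$, the coefficient of $d_e$ on the left is $1+\ln m_v\le1+\ln k$. If $e=uv$ has both endpoints in $Z$, then since $\ln x\le x-1$, its coefficient is

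$$2+\ln k+\ln\frac{m_um_v}k\ \le\ 1+\ln k+\frac{m_um_v}k.$$

Each pair of nodes is joined by at most one edge. Hence

$$\sum_{\substack{uv\in E\\u,v\in Z}}d_{uv}\frac{m_um_v}k\le\frac{\bar d}{2k}\Big(\sum_{v\in Z}m_v\Big)^2\le\frac{\bar d\,(k-1)}2.\qquad\square$$

*Proof of Theorem 3.* The links connect $S$ within $G'$, so $\hat T$ is consistent. We may assume that $p\ge1/2$. Write $\rho=\rho(p)$, $\bar c=-\ln p$ and $\bar d=-\ln(1-p)=\rho\bar c$. Every edge has $c_e\ge\bar c$ and $d_e\le\bar d$, and hence $d_e\le\rho c_e$.

Let $R$ be a minimal subtree of $T^*$ containing $S$, and let $\Lambda=\ell(E(R))+d(E_{V(R)})$. An edge of $R$ contributes $\max(c_e,d_e)\le\rho c_e$ to $\Lambda$. Any other edge of $E_{V(R)}$ contributes $d_e\le\rho\min(c_e,d_e)$. Comparing with (1), and noting that each edge has two endpoints, we get

$$\Lambda\le\rho\,\mathrm{Cost}(T^*)\qquad\text{and}\qquad W(R)\le2\Lambda.\tag{6}$$

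Since $T^*$ has at least $k-1$ edges,

$$\bar d\,(k-1)=\rho\,\bar c\,(k-1)\le\rho\,\mathrm{Cost}(T^*).\tag{7}$$

Apply Lemmas 3 and 4 to the tree of links given by Lemma 2, for which $Z\subseteq V(R)$. Together with (4), (6) and (7), they give

$$\begin{aligned}
\mathrm{Cost}(\hat T)&\le2W(R)+(1+\ln k)\,d(E_Z)+\tfrac12\bar d\,(k-1)\\
&\le(\ln k+5)\Lambda+\tfrac12\rho\,\mathrm{Cost}(T^*)\\
&\le\rho\,\big(\ln k+\tfrac{11}2\big)\mathrm{Cost}(T^*).
\end{aligned}$$

To run the algorithm in rational arithmetic, round every $c_e$ and $d_e$ up by a factor of at most $\xi=1+1/(30k)$. The argument uses only the bounds $c_e\ge\bar c$ and $d_e\le\bar d$, so it applies to the rounded costs with $\xi\rho$ in place of $\rho$. For the original costs, the factor is then at most $\xi^2\rho(\ln k+11/2)\le\rho(\ln k+6)$. □

### Probabilities Close to One

The factor $\rho(p)$ grows without bound as $p\to1$. In this regime, it is better to pay for whole groups of nodes joined by likely transmissions.

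**Theorem 4.** *For arbitrary probabilities $p_e\in(0,1)$, CascadeMLE has a polynomial-time $O(\log n\log k)$-approximation.*

*Proof.* Call an edge *high* if $p_e>1/2$, and let $\mu_e=\min(c_e,d_e)$. For $U\subseteq V(G')$, define

$$\kappa(U)=\sum_{v\in U}\ \sum_{e\in E:\,v\in e}\mu_e\ +\ d\big(\{e\in E\text{ high}:|e\cap U|=1\}\big).$$

This is the cut function of a connected capacitated graph on $V(G')$ and one new node $z$. Each high edge of $G'$ has capacity $d_e$, and the edge $vz$ carries the $\mu$-terms of $v$ together with the high edges from $v$ to $S_0$.

Let $T^*$ be an optimal solution, and let $U^*=V(T^*)$. An edge inside $U^*$ contributes $2\mu_e$ to $\kappa(U^*)$, and an edge leaving $U^*$ contributes at most $2d_e$. Thus $\kappa(U^*)\le2\,\mathrm{Cost}(T^*)$.

We use the following theorem of Räcke (2008), in the form stated by Duan (2026, Theorem 7). For a capacitated graph, one can compute in polynomial time a distribution over polynomially many trees whose leaves are the nodes of the graph. Each tree edge has the capacity of the graph cut that it induces. For every node set $U$, the expected minimum capacity of a set of tree edges separating $U$ from its complement is $O(\log n)$ times the capacity of the graph cut defined by $U$.

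Root each tree at $z$. For each tree edge, split the set of leaves below it into its connected components under high edges, and call these *pieces*. Splitting preserves the total value of $\kappa$. If a set of tree edges separates $U^*$ from $z$, then every node of $U^*$ lies below one of them. So $U^*$ is covered by pieces whose $\kappa$-values sum to $O(\log n)\,\kappa(U^*)$.

Form an auxiliary graph with a node of weight $\kappa(Q)$ for each piece $Q$. Add a node of weight 0 for each terminal, joined at no cost to the pieces containing it. For each edge $e=uv$ of $G'$ and each pair of distinct pieces $Q\ni u$ and $Q'\ni v$, add an edge $QQ'$ of weight $c_e$.

Map each node of $T^*$ to a piece of the cover that contains it. This gives a connected auxiliary subgraph that contains the terminals and has weight $O(\log n)\,\mathrm{Cost}(T^*)$. The $2\ln k$-approximation of Klein and Ravi (1995) for Steiner trees with node and edge weights therefore finds an auxiliary Steiner tree of weight $O(\log n\log k)\,\mathrm{Cost}(T^*)$.

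Let $U$ be the union of the pieces in this tree. Return the subgraph on $U$ that consists of the edges represented in the tree and all high edges inside $U$. It is consistent, since each piece is connected by high edges, and pieces adjacent to the same terminal intersect.

The represented edges are paid for by the auxiliary edge weights. Every other edge of $E_U$ costs $\mu_e$, unless it is a high edge leaving $U$, in which case it costs $d_e$. These costs total at most $\kappa(U)$. Since cut functions are subadditive, $\kappa(U)$ is at most the total weight of the chosen pieces. □

## Conclusions

For the root-independent objective and probabilities bounded by a fixed rational $p$, the approximation threshold of CascadeMLE is $(1+o(1))\rho(p)\ln k$. The lower bound assumes P ≠ NP, and for $p>1/2$ it also uses the Unique Games Conjecture. For unrestricted probabilities, a gap remains between this lower bound and our $O(\log n\log k)$ guarantee. Our results concern the value of the objective, and we have not evaluated how well Algorithm 1 recovers missing infections in practice. It would also be useful to identify classes of contact networks on which the root-dependent objective can be approximated well.
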